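# Stochastic Mirror Descent on a Network: Consensus and Convergence without Chaining

Claude

*Autonomous unpublished manuscript*

***Abstract*— Mirror Descent (MD) can be protected against noise by running it on many agents coupled through a graph Laplacian. For composite objectives, Raginsky and Bouvrie bounded each agent's distance from the network average, in an arbitrary norm, by Itô calculus and generic chaining. We give a shorter argument: this deviation is a constant vector plus a multiple of a standard Gaussian vector, so the triangle inequality suffices. The resulting noise term is smaller than theirs. Their fluctuation theorem is false in the generality in which it is printed. We prove a corrected form for every connected graph, norm and initial condition, recover the printed form in special cases, and justify each correction by a counterexample. The same argument bounds the optimization error of each agent at each time.**

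## I. Introduction

The speed of a first-order optimization method depends on how well it matches the geometry of the feasible set. Mirror Descent (MD), due to Nemirovski and Yudin [1], achieves this match by moving a dual variable $z$ and reading off the primal point $\nabla\psi^*(z)$, where $\psi$ is a strongly convex potential. Persistent noise, however, keeps MD from settling at the optimum. As a remedy, Raginsky and Bouvrie [2] proposed to minimize a convex function $f$ with $N$ coupled agents in $\mathbb R^n$:

$$
\mathrm dZ^i_t=\Big[-\nabla f(\nabla\psi^*(Z^i_t))+\sum_{j=1}^N A_{ij}(Z^j_t-Z^i_t)\Big]\mathrm dt+\sigma\,\mathrm dB^i_t. \tag{1}
$$

They state two theorems for the case when $f-\psi$ is affine. The first treats the mean field $\overline Z_t=\frac1N\sum_j Z^j_t$ and has a short proof. The main work goes into the second, which treats the fluctuations $\widetilde Z^i_t=Z^i_t-\overline Z_t$ and asserts that

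$$
\begin{aligned}
\|\widetilde Z^i_T\|_*^2\le{}& e^{-2\lambda T}\|\widetilde z^i_0\|_*^2+\frac{\sigma^2D^2}{8\lambda}\\
&+\sigma D\sqrt{\frac{N-1}{N}}\,\sup_{v\in\mathsf B}\int_0^T e^{2\lambda(t-T)}\langle v,\widetilde Z^i_t\rangle\,\mathrm dW_t
\end{aligned}\tag{2}
$$

and

$$
\mathbb E\|\widetilde Z^i_T\|_*^2\le e^{-2\lambda T}\|\widetilde z^i_0\|_*^2+\frac{\sigma^2D^2}{8\lambda}+MD\sigma^2\sqrt{\frac n\lambda}\,\gamma_2(\mathsf B). \tag{3}
$$

Here $\lambda$ is the spectral gap of the network, $\mathsf B$ is the unit ball of a norm $\|\cdot\|$, $D$ is its Euclidean diameter, $\gamma_2$ is Talagrand's functional [3], and $M$ depends only on the norm. The argument in [2] derives a differential inequality for $\langle v,\widetilde Z^i_t\rangle^2$ in each direction $v$, and then treats the supremum in (2) by generic chaining.

The closest later work is that of Borovykh, Kantas, Parpas and Pavliotis [4], who study (1) for more general objectives by Lyapunov methods. Their error bounds already contain a network term of order $n\sigma^2/(\lambda+\kappa)$, with $\kappa$ a strong convexity constant. For the present purpose, the natural Lyapunov function $\sum_j\|\widetilde Z^j_t\|_2^2$ is not enough: extracting one agent from the sum costs a factor of $N$ in the noise term, and (3) has no such factor. In a different setting, Poulakakis, Scardovi and Leonard [5] computed the variances of individual nodes in a network of scalar drift-diffusion processes from the explicit Gaussian solution.

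Our aim is to show that a computation like the one in [5] replaces the entire fluctuation analysis of [2]. The coupling mixes agents but never mixes coordinates of $\mathbb R^n$, so the covariance of $\widetilde Z^i_T$ is a multiple of the identity. The mean-square bound then needs no Lyapunov function, no supremum of stochastic integrals and no chaining. Its complete proof consists of Lemmas 1 and 2 and the triangle inequality.

We cannot prove (2) and (3) in their printed generality, because both are false. Theorem 2 below is a corrected version under the same hypotheses. Section V shows that it implies the noise term of (3) with an explicit $M$, and that each altered part of the statement had to be altered.

### A. Notation

We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|_2$ for the Euclidean inner product and norm. For a norm $\|\cdot\|$ on $\mathbb R^n$ with unit ball $\mathsf B$, let $\|z\|_*\triangleq\sup_{v\in\mathsf B}\langle v,z\rangle$ and $D\triangleq2\sup_{v\in\mathsf B}\|v\|_2$. The letter $\xi$ denotes a standard Gaussian vector in $\mathbb R^n$. Since $\|z\|_*\le\frac D2\|z\|_2$,

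$$
g\triangleq\big(\mathbb E\|\xi\|_*^2\big)^{1/2}\le \frac{D\sqrt n}{2}. \tag{4}
$$

In $\mathbb R^N$, $e_i$ is the $i$th basis vector and $\mathbf 1=\sum_ie_i$.

## II. Distributed MD with a composite objective: preliminaries

We keep the assumptions of [2]. The set $\mathsf X\subset\mathbb R^n$ is compact and convex. The potential $\psi$ is continuous, strongly convex and steep on $\mathsf X$, with conjugate $\psi^*(z)=\max_{x\in\mathsf X}\{\langle x,z\rangle-\psi(x)\}$. As in [2], steepness enters through the fact that $\nabla\psi$ and $\nabla\psi^*$ are mutually inverse. Theorems 1 and 3 also use the assumption of [2] that $\psi^*$ is $C^2$ with $\|\Delta\psi^*\|_\infty<\infty$.

The objective is $f(x)=\langle a,x\rangle+b+\psi(x)$. Put $z^*\triangleq-a$. At $x=\nabla\psi^*(z)$ we have $\nabla f(x)=z-z^*$. Hence $x^*\triangleq\nabla\psi^*(z^*)$ minimizes $f$, and by convexity

$$
f(x)-f(x^*)\le\langle x-x^*,z-z^*\rangle. \tag{5}
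$$

There are $N\ge2$ agents, with deterministic initial states $z^j_0$ and independent $n$-dimensional Wiener processes $B^j$. The weight matrix $A$ is symmetric and nonnegative, and its graph is connected. Let $\lambda$ be the least positive eigenvalue of $\mathscr L\triangleq\operatorname{diag}(A\mathbf 1)-A$, and set

$$
H\triangleq I_N+\mathscr L,\qquad \nu\triangleq1+\lambda .
$$

If $\boldsymbol Y_t$ and $\boldsymbol B_t$ are the $n\times N$ matrices with columns $Z^j_t-z^*$ and $B^j_t$, then (1) reads

$$
\mathrm d\boldsymbol Y_t=-\boldsymbol Y_tH\,\mathrm dt+\sigma\,\mathrm d\boldsymbol B_t. \tag{6}
$$

**Definition 1** (Hub; initial disagreement). *Agent $i$ is a* hub *if $A_{ij}$ has the same value $\kappa$ for all $j\ne i$. Its* initial disagreement *is*

$$
R_i\triangleq\begin{cases}\|\widetilde z^i_0\|_*&\text{if $i$ is a hub},\\[2pt] \big(\sum_j\|\widetilde z^j_0\|_*^2\big)^{1/2}&\text{otherwise.}\end{cases}
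$$

For example, every agent of a complete graph with equal weights is a hub. On any graph, $R_i=0$ if all agents start at the same point.

## III. Linear combinations of the agents

The following lemma is the classical variation-of-constants formula (cf. [6, Ch. 5], and [5, Prop. 2 and Lemma 1] for scalar networks).

**Lemma 1.** *Fix $w\in\mathbb R^N$ and $T>0$. Let $p(t)\triangleq e^{-tH}w$ and $U_t\triangleq\boldsymbol Y_t\,p(T-t)$. Then*

$$
\mathrm dU_t=\sigma\sum_j p_j(T-t)\,\mathrm dB^j_t. \tag{7}
$$

*Consequently, $U_T=\boldsymbol Y_Tw$ has the law of $m+s\xi$, where*

$$
m\triangleq\boldsymbol Y_0\,p(T),\qquad s^2\triangleq\sigma^2\int_0^T\|p(t)\|_2^2\,\mathrm dt. \tag{8}
$$

*Proof.* Since $\frac{\mathrm d}{\mathrm dt}p(T-t)=Hp(T-t)$, the drift in (6) cancels in the product rule, leaving (7). The $n$ coordinates of $U_T-U_0$ are integrals of the same deterministic functions against disjoint families of independent Wiener processes. They are therefore independent $N(0,s^2)$ variables. □

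The fluctuation of agent $i$ corresponds to the vector $q\triangleq e_i-\mathbf 1/N$, because $\boldsymbol Y_Tq=\widetilde Z^i_T$.

**Lemma 2.** *For $w=q$,*

$$
s^2\le\frac{\sigma^2}{2\nu},\qquad \|m\|_*\le e^{-\nu T}R_i. \tag{9}
$$

*Proof.* The symmetric matrix $H$ preserves $\mathbf 1^\perp$, where its eigenvalues are at least $\nu$. As $q\perp\mathbf 1$ and $\|q\|_2\le1$, we get $p(t)\perp\mathbf 1$ and $\|p(t)\|_2\le e^{-\nu t}$. This bounds $s^2$. It also gives $m=\sum_jp_j(T)\widetilde z^j_0$, so by Cauchy–Schwarz

$$
\|m\|_*\le\sum_j|p_j(T)|\,\|\widetilde z^j_0\|_*\le e^{-\nu T}\Big(\sum_j\|\widetilde z^j_0\|_*^2\Big)^{1/2}.
$$

If $i$ is a hub, then $\mathscr Lq=\mathscr Le_i=\kappa Nq$. Thus $\kappa N\ge\lambda$ and $m=e^{-(1+\kappa N)T}\widetilde z^i_0$. □

## IV. Variance reduction, consensus and convergence

For completeness we begin with the mean field. Here the Lyapunov argument of [2] is already short, and we only condense it. Let

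$$
V(z)\triangleq\psi^*(z)-\psi^*(z^*)-\langle x^*,z-z^*\rangle,\qquad \overline X_t\triangleq\nabla\psi^*(\overline Z_t).
$$

**Theorem 1.** *There is a scalar Wiener process $W$ such that, for every $T>0$,*

$$
\begin{aligned}
V(\overline Z_T)\le{}& V(\overline z_0)+\frac{\sigma^2T}{2N}\|\Delta\psi^*\|_\infty+\int_0^T\big[f(x^*)-f(\overline X_t)\big]\mathrm dt\\
&+\frac{\sigma}{\sqrt N}\int_0^T\|\overline X_t-x^*\|_2\,\mathrm dW_t ,
\end{aligned}\tag{10}
$$

*and the last term has mean zero.*

*Proof.* Multiplying (6) by $\mathbf 1/N$ gives $\mathrm d\overline Z_t=-(\overline Z_t-z^*)\,\mathrm dt+\frac{\sigma}{\sqrt N}\mathrm dB_t$, where $B=N^{-1/2}\sum_jB^j$ is a Wiener process. By Itô's formula,

$$
\mathrm dV(\overline Z_t)=\Big[\frac{\sigma^2}{2N}\Delta\psi^*(\overline Z_t)-\langle\overline X_t-x^*,\overline Z_t-z^*\rangle\Big]\mathrm dt+\frac\sigma{\sqrt N}\langle\overline X_t-x^*,\mathrm dB_t\rangle .
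$$

Let $u_t$ be the Euclidean unit vector along $\overline X_t-x^*$, or a fixed unit vector when $\overline X_t=x^*$. By Lévy's characterization, $W_t=\int_0^t\langle u_r,\mathrm dB_r\rangle$ is a Wiener process. Now apply (5) and integrate. The stochastic integral has mean zero because $\mathsf X$ is bounded. □

The quantity $V(\overline z_0)$ equals the Bregman divergence $D_\psi(x^*,\overline X_0)$. Replacing it by the supremum of $D_\psi$, written $D_{\psi,\mathsf X}^2/2$ in [2], gives both assertions of [2, Theorem 1].

We come to the main result.

**Theorem 2.** *For every agent $i$ and every $T>0$,*

$$
\big(\mathbb E\|\widetilde Z^i_T\|_*^2\big)^{1/2}\le e^{-\nu T}R_i+\frac{\sigma g}{\sqrt{2\nu}}. \tag{11}
$$

*Moreover, with $U$ the martingale of Lemma 1 for $w=q$, almost surely*

$$
\|\widetilde Z^i_T\|_*^2\le e^{-2\nu T}R_i^2+\frac{\sigma^2D^2}{8\nu}+2\sup_{v\in\mathsf B}\int_0^T\langle v,U_t\rangle\langle v,\mathrm dU_t\rangle . \tag{12}
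$$

*Proof.* By Lemma 1 and the triangle inequality,

$$
\big(\mathbb E\|\widetilde Z^i_T\|_*^2\big)^{1/2}=\big(\mathbb E\|m+s\xi\|_*^2\big)^{1/2}\le\|m\|_*+sg .
$$

Inserting (9) proves (11).

The integral in (12) equals $\langle v,Jv\rangle$ with $J=\int_0^TU_t\,\mathrm dU_t^{\top}$, so it is defined for all $v$ at once. By (7) and the Itô product rule, $U_TU_T^\top=mm^\top+s^2I_n+J+J^\top$. Hence

$$
\langle v,\widetilde Z^i_T\rangle^2=\langle v,m\rangle^2+s^2\|v\|_2^2+2\langle v,Jv\rangle .
$$

Take the supremum over $v\in\mathsf B$, using (9) and $\|v\|_2\le D/2$. □

**Remark 1.** The triangle inequality loses at most a factor of $2$ here, for every graph, norm and initial condition. Indeed, $m+s\xi$ and $m-s\xi$ have the same law, and their half-sum and half-difference are $m$ and $s\xi$. Therefore

$$
\big(\mathbb E\|\widetilde Z^i_T\|_*^2\big)^{1/2}\ge\max\{\|m\|_*,\,sg\}. \tag{13}
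$$

On a complete graph with equal weights, (9) is essentially exact as well: $\|m\|_*=e^{-\nu T}R_i$ and $s^2=\frac{\sigma^2}{2\nu}(1-\frac1N)(1-e^{-2\nu T})$. ◇

In [2], the two theorems lead to a sketch of a time-averaged error bound for a single agent, under a Lipschitz assumption on $\psi$. Lemmas 1 and 2 give a bound at each time without that assumption. Let $X^i_T\triangleq\nabla\psi^*(Z^i_T)$ and $\delta\triangleq\max_{x\in\mathsf X}\|x-x^*\|$.

**Theorem 3.** *For every agent $i$ and every $T>0$,*

$$
\mathbb Ef(X^i_T)-\min_{\mathsf X}f\le\delta\big(e^{-T}\|\overline z_0-z^*\|_*+e^{-\nu T}R_i\big)+\frac{\sigma^2}{2}\Big(\frac1N+\frac1\nu\Big)\|\Delta\psi^*\|_\infty .
$$

*Proof.* Use Lemma 1 with $w=e_i$. Then $p(t)=e^{-t}\mathbf 1/N+e^{-tH}q$ is an orthogonal sum. By Lemma 2, $Z^i_T-z^*$ has the law of $m+s\xi$ with

$$
\|m\|_*\le e^{-T}\|\overline z_0-z^*\|_*+e^{-\nu T}R_i,\qquad s^2\le\frac{\sigma^2}2\Big(\frac1N+\frac1\nu\Big).
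$$

Put $Z=z^*+m+s\xi$. By (5) and Gaussian integration by parts in each coordinate (Stein's identity [7]),

$$
\mathbb Ef(X^i_T)-f(x^*)\le\mathbb E\langle\nabla\psi^*(Z)-x^*,m+s\xi\rangle\le\delta\|m\|_*+s^2\,\mathbb E\Delta\psi^*(Z).
$$

The integration by parts is valid because $\nabla\psi^*$ is bounded and $0\le\partial_k^2\psi^*\le\|\Delta\psi^*\|_\infty$. □

## V. Comparison: the printed bounds

This section relates Theorem 2 to (2) and (3). None of it is needed for the proofs above.

### A. What is recovered

Recall that $\gamma_2(\mathsf B)=\inf\sup_{v\in\mathsf B}\sum_{k\ge0}2^{k/2}\operatorname{dist}(v,S_k)$. The infimum is over sets $S_k\subset\mathsf B$ with $|S_0|=1$ and $|S_k|\le2^{2^k}$, and, as in [2], distance is measured in $\|\cdot\|$.

**Proposition 1.** *With $M=D/\sqrt8$, for every agent $i$ and every $T>0$,*

$$
\mathbb E\|\widetilde Z^i_T\|_*^2\le 2e^{-2T}\,e^{-2\lambda T}R_i^2+MD\sigma^2\sqrt{\frac n\lambda}\,\gamma_2(\mathsf B). \tag{14}
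$$

*Proof.* Squaring (11) gives the bound $2e^{-2\nu T}R_i^2+\sigma^2g^2/\nu$. By (4) and $\nu\ge2\sqrt\lambda$, the second term is at most $\sigma^2D^2n/(8\sqrt\lambda)$. It remains to check that $\gamma_2(\mathsf B)\ge\sqrt{n/8}$, which is a standard volume comparison. Choose $k$ with $2^k\le n<2^{k+1}$. If balls of radius $r$ centered at $S_k$ cover $\mathsf B$, then $2^nr^n\ge1$. Hence $\gamma_2(\mathsf B)\ge2^{k/2}/2\ge\sqrt{n/8}$. □

Thus (3) holds as printed, even without its middle term, in these cases:

- on every graph and at all times, if the agents start at a common point;
- for every hub and every initial condition, if $T\ge\frac12\ln2$;
- for every hub, initial condition and time, if the norm comes from an inner product. In this case $\mathbb E\|m+s\xi\|_*^2=\|m\|_*^2+s^2g^2$, so the factor $2$ does not arise.

**Remark 2.** The constant $M$ in [2] is likewise a multiple of the norm-equivalence constant $D/2$. The bound (11) can be much smaller than (14). For $\|\cdot\|=\|\cdot\|_1$, its squared noise term is of order $\sigma^2\ln(2n)/(1+\lambda)$, while the last term of (14) is at least of order $\sigma^2n/\sqrt\lambda$. ◇

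In (2), the Wiener process produced by the derivation in [2] depends on $v$. It is $W^v=\langle v,\widetilde B^i\rangle/(\theta\|v\|_2)$, where $\widetilde B^i=\boldsymbol Bq$ and $\theta=\sqrt{(N-1)/N}$. We read (2) in this way, so that its integral is

$$
I_v=\frac{\langle v,Kv\rangle}{\theta\|v\|_2},\qquad K\triangleq\int_0^Te^{2\lambda(t-T)}\widetilde Z^i_t\,(\mathrm d\widetilde B^i_t)^\top,\qquad I_0=0 .
$$

For a hub, that derivation is valid. Indeed, (6) gives $\mathrm d\widetilde Z^i_t=-(1+\kappa N)\widetilde Z^i_t\,\mathrm dt+\sigma\,\mathrm d\widetilde B^i_t$ with $\kappa N\ge\lambda$. Itô's formula for $e^{2\lambda t}\langle v,\widetilde Z^i_t\rangle^2$ then yields

$$
\langle v,\widetilde Z^i_T\rangle^2\le e^{-2\lambda T}\langle v,\widetilde z^i_0\rangle^2+\frac{\sigma^2\|v\|_2^2}{2\lambda}+2\sigma\theta\|v\|_2I_v ,
$$

simultaneously for all $v$ by continuity. Since $2\|v\|_2\le D$ on $\mathsf B$ and $\sup_{\mathsf B}I_v\ge0$, (2) follows.

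### B. What has to change

Apart from improved constants and rates, (12) and (14) depart from (2) and (3) in three ways. They use $R_i$ in place of $\|\widetilde z^i_0\|_*$, the stochastic integral is built from $U$, and (14) has the factor $2e^{-2T}$. The next proposition accounts for the first two changes.

**Proposition 2.** *Suppose that $\sigma>0$ and that $i$ is not a hub. For all sufficiently small $T>0$:*

1. *whatever the value of $M$, (3) fails for some initial condition;*
2. *for every initial condition, (2) fails with positive probability, even if its first two terms are replaced by any finite constant.*

*Proof.* Pick $j,k\ne i$ with $A_{ij}>A_{ik}$, and a nonzero $u\in\mathbb R^n$. With $w=q$, the function $\phi=p_j-p_k$ has $\phi(0)=0$ and $\phi'(0)=A_{ij}-A_{ik}>0$. So $\phi>0$ on $(0,T]$ for small $T$.

For the first claim, start agents $j$ and $k$ at $ru$ and $-ru$, and all others at $0$. Then $\widetilde z^i_0=0$, so the right side of (3) does not depend on $r$. But $m=r\phi(T)u$, so by (13) the left side tends to infinity with $r$.

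For the second claim, add $rtu$ to $B^j_t$ and subtract it from $B^k_t$. By the Cameron–Martin–Girsanov theorem [6, Sec. 8.6], the new noise has a law equivalent to the old one on $[0,T]$. An almost sure inequality would therefore persist for all integers $r$. The shift leaves $\widetilde B^i$ unchanged and adds $\sigma ru\int_0^t\phi$ to $\widetilde Z^i_t$. Hence the left side of (2) grows like $r^2$. The matrix $K$ is affine in $r$, so the right side is $O(r)$, a contradiction. □

An end vertex of a path on three vertices is already a counterexample. The faulty step is in the proof of [2, Lemma 3], where the spectral gap inequality is applied to one agent, although it holds only after summing over agents.

The third change is needed even for hubs.

**Proposition 3.** *Let $N=n=2$, $\sigma=1$ and $\|\cdot\|_*=\|\cdot\|_1$. No constant $M$ makes (3) true for all coupling weights, times and initial conditions.*

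*Proof.* Take $A_{12}=\lambda/2$, $T=1/\nu$ and $z^1_0=-z^2_0=(ey,0)$ with $y>0$. For $i=1$, (8) gives $m=(y,0)$ and $s^2=cT$, where $c=(1-e^{-2})/4$. Put $\beta=s\sqrt{2/\pi}$. Then $\mathbb E\|m+s\xi\|_1\ge y+\beta$, while the first term on the right of (3) equals $e^{2T}y^2$. Choose $y=\beta/(e^{2T}-1)$. The left side of (3) exceeds that term by at least

$$
2\beta y-(e^{2T}-1)y^2=\frac{\beta^2}{e^{2T}-1}.
$$

As $\lambda\to\infty$, this tends to $c/\pi>0$, whereas the other two terms of (3) tend to zero. □

## VI. Conclusion

For composite objectives, every linear combination of the agents is an isotropic Gaussian vector. This gives a corrected form of the fluctuation theorem of [2], with a smaller noise term, by the triangle inequality. It also gives the optimization error of each agent by one integration by parts. The argument relies on the affine dual drift. We have not addressed whether (11) has an analogue, with the same dependence on the norm, for the nonlinear drifts studied in [4].
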